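\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\cY{\mathcal{Y}}

\begin{document}

\title{The Trade-Off Between Controller Order and Noise Gain for Reaction-Diffusion PDEs with Delayed Boundary Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper quantifies what is lost when a long measurement delay is compensated with finitely many controller states. The plant is a boundary controlled 1-D reaction-diffusion PDE with open-loop eigenvalues $\mu_1>\mu_2>\cdots$ and $\mu_1>0$. A Dirichlet or Neumann trace is measured at the other end, with noise and a known constant delay $h$. The best linear gain from the noise to the state is of order $e^{\mu_1h}$ if the memory of the controller is unrestricted. Now let the memory consist of $N\geq1$ real numbers that depend continuously on the past measurement, either at all times or at sampling instants whose spacing is bounded independently of $h$. We prove that the gain of any such controller, even nonlinear and time-varying, is at least $c(1+h/N)^{-1}\exp\{\mu_1h(1+\frac{1}{2N})\}$. An explicit linear periodic sampled-data controller attains this exponent for every $N$ when $\mu_2\leq\mu_1/2$. For the other plants it does so with a number of extra states that is independent of $N$ and $h$. The results extend to simultaneous input and output delays.
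\end{abstract}

\noindent\textbf{Keywords:} Reaction-diffusion PDEs, delayed measurement, controller order, measurement noise, fundamental limitations, topological degree.

\section{Introduction}\label{sec: intro}

Long delays in a feedback loop are usually handled by prediction \citep{manitius1979,artstein1982}. For reaction-diffusion Partial Differential Equations (PDEs), predictors were first used with state feedback \citep{krstic2009,prieur2019}. They were later combined with the finite-dimensional observers of \citet{katz2020} to treat input delays by output feedback \citep{katz2021,lhachemi2022}. \citet{lhachemi2021} then showed that a boundary measurement with any constant delay $h$ suffices for stabilization, provided the observer has enough modes. These works aim at a controller that can be built from finitely many states, as does the recent reduced-order design of \citet{natarajan2026} for delay-free parabolic systems. A predictor, however, stores the command over a whole interval of length $h$. It must be approximated before it is used, and this step is known to be delicate \citep{engelborghs2001,mirkin2004}.

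In this paper we ask how well \emph{any} controller with $N$ states can perform. We take the plant of \citet{lhachemi2021}, assume that its largest eigenvalue $\mu_1$ is positive, and add a bounded noise to the measurement. Performance is measured by the linear gain from the noise to the state, in the sense of input-to-state stability \citep{sontag1989}. The controller may be nonlinear, time-varying or sampled. We only require that, at instants at most one time unit apart, its memory be a vector of $\R^N$ depending continuously on the past measurement. Let $\gamma_N(h)$ be the infimum of the gains of such controllers, and $\gamma_\infty(h)$ the infimum without memory constraint. The latter is of order $e^{\mu_1h}$. If the second eigenvalue satisfies $\mu_2\leq\mu_1/2$, in particular if only one mode is unstable, we prove that
\begin{equation}\label{eq: law}
\lim_{h\to+\infty}\frac{\log\gamma_N(h)}{h}=\mu_1\Big(1+\frac{1}{2N}\Big)\qquad\text{for every }N\geq1 .
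\end{equation}
The lower bound in (\ref{eq: law}) needs no assumption on $\mu_2$. Without this assumption, the upper bound holds after adding a fixed number of states. Hence no controller of fixed order in this class can replace the predictor without a loss that is exponential in the delay. Moreover, for every unstable plant, a gain within a large factor $\Lambda$ of $\gamma_\infty(h)$ takes asymptotically $\mu_1h/(2\log\Lambda)$ states when $h\gg\log\Lambda$.

The factor $e^{\mu_1h}$ belongs to the classical limitations of delayed loops; see \citet{freudenberg1987} for linear time-invariant feedback and \citet{matni2024} for bounds that also involve data rates. These limitations do not depend on the order of the controller. \citet{volkinshtein2009} showed that some tasks force a delayed controller to contain a predictor of the plant state. On the constructive side, generalized holds and samplers are known to stabilize finite- and infinite-dimensional systems \citep{kabamba1987,logemann2005,logemann2013}. The act-and-wait method handles long delays without storing commands, by acting less than once per delay \citep{insperger2006,insperger2010}. Our design uses both ideas. Its new feature is a timing of the commands under which each stored number serves two predictions, which produces the $2N$ in (\ref{eq: law}). The main contribution is the proof that no controller can improve on this exponent. The use of Borsuk's theorem against continuous encodings comes from the theory of nonlinear widths \citep{devore1989}. Here it allows us to replace the past of the measurement, again and again, by another past that leads to the same controller state. To our knowledge, the trade-off (\ref{eq: law}) has no earlier counterpart even for a scalar ordinary differential equation.

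Section~\ref{sec: setting} describes the plant, the controllers and the noise gain. The lower bound is proved in Section~\ref{sec: lower}, and the controller is constructed in Section~\ref{sec: upper}. Section~\ref{sec: tradeoff} combines the two results and gives an example. Input delays are added in Section~\ref{sec: extension}, and Section~\ref{sec: conclusion} concludes.

\section{Definitions and problem setting}\label{sec: setting}

\subsection{Definitions and properties}

\subsubsection{Notation}

The maximum norm of $\R^n$ is written $|\cdot|$, and the inner product of $L^2(0,1)$ is $\langle\cdot,\cdot\rangle$. Piecewise continuous functions are taken right-continuous, with finite one-sided limits and finitely many jumps on bounded intervals. A \emph{record} is a piecewise continuous function $[0,+\infty)\to\R$, and $\cY$ is the set of records.

\subsubsection{Properties of Sturm-Liouville operators}

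Fix $\theta_1,\theta_2\in[0,\pi/2]$, $p\in C^2([0,1])$ with $p>0$, and $\tilde q\in C^0([0,1])$. Write $\tilde q=q-q_c$ with $q>0$ and $q_c\in\R$. Let $\cA f=-(pf')'+qf$ act on the set $D(\cA)$ of functions $f\in H^2(0,1)$ such that
\[
f(0)\cos\theta_1-f'(0)\sin\theta_1=f(1)\cos\theta_2+f'(1)\sin\theta_2=0 .
\]
We use the following classical facts, recalled in \citet[Sec.~2]{lhachemi2021}. The eigenvalues $0<\lambda_1<\lambda_2<\cdots$ of $\cA$ are comparable to $n^2$. The unit eigenfunctions $\phi_n$ form an orthonormal basis of $L^2(0,1)$. At both endpoints, $\phi_n=O(1)$ and $\phi_n'=O(\sqrt{\lambda_n})$. On $D(\cA^{1/2})$, the norm $\|\cA^{1/2}\cdot\|_{L^2}$ is equivalent to the $H^1$ norm. We set $\mu_n=q_c-\lambda_n$.

\subsection{Problem setting and spectral reduction}

\subsubsection{Plant and measurement}

The plant is
\begin{subequations}\label{eq: PDE}
\begin{align}
&z_t=(pz_x)_x-\tilde qz,\qquad t>0,\ x\in(0,1),\\
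&z(t,0)\cos\theta_1-z_x(t,0)\sin\theta_1=0,\\
&z(t,1)\cos\theta_2+z_x(t,1)\sin\theta_2=u(t),\label{eq: actuation}\\
&z(0,\cdot)=z_0\in D(\cA).
\end{align}
\end{subequations}
\emph{Throughout the paper we assume that $\mu_1>0$.} The measured trace is either $\cC f=f(0)$ with $\theta_1\in(0,\pi/2]$, or $\cC f=f'(0)$ with $\theta_1\in[0,\pi/2)$. For a delay $h>0$ and a noise $\eta\in\cY$, the controller receives
\begin{equation}\label{eq: output}
y(t)=\eta(t)+\begin{cases}\cC z(t-h),&t\geq h,\\ y_0(t-h),&0\leq t<h,\end{cases}
\end{equation}
where $y_0$ is piecewise continuous on $[-h,0]$. A constant \emph{depends only on the plant} if it is determined by $p,\tilde q,\theta_1,\theta_2$ and $\cC$.

\subsubsection{Spectral reduction}

The coefficients $z_n=\langle z,\phi_n\rangle$ satisfy
\begin{equation}\label{eq: modes}
\dot z_n=\mu_nz_n+\beta_nu,\qquad \beta_n=p(1)\{\phi_n(1)\sin\theta_2-\phi_n'(1)\cos\theta_2\}.
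\end{equation}
Let $c_n=\cC\phi_n$. Both $\beta_n$ and $c_n$ are $O(\sqrt{\lambda_n})$. They are nonzero, because $\phi_n$ and $\phi_n'$ have no common zero. For $u\in L^\infty_{\rm loc}$, we define the solution of (\ref{eq: PDE}) by (\ref{eq: modes}). The forced part of $z_n$ is $O(1/n)$ locally uniformly in time, so $z\in C^0([0,+\infty);L^2)$. The sensor is away from the actuator, and Lemma~\ref{lem: trace} shows that $t\mapsto\cC z(t)$ is continuous. It also gives a constant $C_0\geq|c_1|$, depending only on the plant, such that
\begin{equation}\label{eq: trace}
|\cC z(t)|\leq C_0\sup_{t-1\leq s\leq t}\|z(s)\|_{L^2},\qquad t\geq1 .
\end{equation}

\subsubsection{Controllers, order and noise gain}

A \emph{controller} is a map $\cK:\cY\to L^\infty_{\rm loc}([0,+\infty))$ that is causal: two records that agree on $[0,t)$ produce commands that agree almost everywhere on $[0,t)$. The closed loop formed by (\ref{eq: PDE}), (\ref{eq: output}) and $u=\cK y$ has a unique trajectory, obtained by steps of length $h$.

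\begin{definition}\label{def: order}
A controller has \emph{order at most $N$} if there are increasing \emph{sampling instants} $t_i\to+\infty$ with $t_{i+1}-t_i\leq1$ and, for each sampling instant $t$, a map $\Xi_t:\cY\to\R^N$ such that:
\begin{itemize}
\item[(i)] $\Xi_t(y)$ is a function of $y|_{[0,t)}$, continuous for the uniform norm;
\item[(ii)] if $\Xi_t(y)=\Xi_t(y')$ and $y=y'$ on $[t,+\infty)$, then $\cK y=\cK y'$ on $[t,+\infty)$.
\end{itemize}
\end{definition}

This includes every forward complete system $\dot\xi=F(t,\xi,y)$, $u=G(t,\xi,y)$ on $\R^N$ with a fixed initial state, where $F,G$ are continuous and $F$ is locally Lipschitz in $\xi$. It also includes sampled-data controllers with period at most $1$, $N$ discrete states and continuous update maps. As usual, the sampler and the hold are not counted; see Remark~\ref{rem: count}.

\begin{definition}\label{def: gain}
A number $\gamma\geq0$ is a \emph{noise gain} of $\cK$ if there is a continuous nondecreasing function $\sigma$ with $\sigma(0)=0$ such that all closed-loop trajectories satisfy
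\begin{equation}\label{eq: gain}
\|z(t)\|_{L^2}\leq\sigma\big(\|z_0\|_{H^2}+\|y_0\|_\infty\big)+\gamma\sup_{0\leq s\leq t}|\eta(s)|,\qquad t\geq0 .
\end{equation}
The infimum of the noise gains of all controllers is $\gamma_\infty(h)$. The infimum over controllers of order at most $N$ is $\gamma_N(h)$.
\end{definition}

Estimate (\ref{eq: gain}) asks for no decay and uses the $L^2$ norm, which strengthens the lower bound. The controller of Section~\ref{sec: upper} gives exponential decay in $H^1$ norm.

\begin{remark}\label{rem: scope}
Some regularity of $\Xi_t$ is necessary. Since $\R^m$ can be mapped injectively into $\R$, every controller of finite order would otherwise have order one. The bound $1$ on the sampling intervals only fixes the unit of time, but it must not grow with $h$. Finally, (\ref{eq: gain}) is linear in the noise. We make no claim about controllers that are only required to cope with one prescribed noise level.
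\end{remark}

\section{Case of an arbitrary controller of order $N$}\label{sec: lower}

In this section, $\cK$ is a controller with noise gain $\gamma$. We write
\[
\mu=\mu_1,\qquad\Gamma=C_0\gamma e^{-\mu h}.
\]
The argument has three parts. First, a small gain forces the controller to track a certain signal quickly. Second, this tracking uses all $N$ dimensions of its state, so that each relevant state is also reached by a staircase record with $N$ steps. Third, we slide these steps forward in time without changing the future commands. The controller then never makes a correction that it is required to make.

\subsection{Normalized model for the gain analysis}

For a record $y$, let $z^y$ be the solution of (\ref{eq: PDE}) with $z_0=0$ and $u=\cK y$, extended by zero to negative times. Given a reference time $t_*$, define
\begin{align*}
\bar y(t)&=e^{-\mu(t-t_*)}y(t), & X^y(t)&=-e^{-\mu(t+h-t_*)}c_1\langle z^y(t),\phi_1\rangle,\\
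P^y(t)&=-e^{-\mu(t+h-t_*)}\cC z^y(t), & Y^y(t)&=\bar y(t)+P^y(t-h).
\end{align*}
Thus $Y^y$ is the normalized measurement after the effect of the command has been removed. The continuous function $X^y$ is the total correction applied so far to the first mode. By (\ref{eq: modes}), $\dot X^y=-c_1\beta_1e^{-\mu(t+h-t_*)}\cK y$. Therefore
\begin{equation}\label{eq: increments}
\cK y=\cK y'\text{ on }[t,+\infty)\quad\Longrightarrow\quad X^y-X^{y'}\text{ is constant on }[t,+\infty).
\end{equation}
By (\ref{eq: gain}), the closed loop with zero data and zero noise stays at rest. Its measurement is the zero record, so $z^0=0$. Causality then gives
\begin{equation}\label{eq: quiet}
y=0\text{ on }[0,b)\quad\Longrightarrow\quad Y^y=\bar y\text{ on }[0,b+h].
\end{equation}

\begin{lemma}\label{lem: tracking}
For any $R,\varepsilon>0$ there is $t_*\geq1$ such that, for all $y\in\cY$, $\kappa\in[-R,R]$ and $t\geq t_*$,
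\begin{equation}\label{eq: tracking}
\max\big(|X^y(t)-\kappa|,|P^y(t)-\kappa|\big)\leq\Gamma\sup_{0\leq s<t}e^{-\mu(t-s)}|Y^y(s)-\kappa|+\varepsilon .
\end{equation}
Moreover, $\Gamma\geq1$.
\end{lemma}

\begin{proof}
Consider the data and the noise
\begin{equation}\label{eq: data}
z_0=\kappa e^{\mu(h-t_*)}\frac{\phi_1}{c_1},\qquad y_0(s)=\kappa e^{\mu(s+h-t_*)},\qquad\eta(t)=e^{\mu(t-t_*)}\big(Y^y(t)-\kappa\big).
\end{equation}
With the command $\cK y$, the state is $z(t)=z^y(t)+\kappa e^{\mu(t+h-t_*)}\phi_1/c_1$. The measurement (\ref{eq: output}) equals
\[
\eta(t)+e^{\mu(t-t_*)}\big(\kappa-P^y(t-h)\big)=y(t).
\]
Hence $z$ is the closed-loop trajectory for (\ref{eq: data}). We have
\[
c_1\langle z(t),\phi_1\rangle=e^{\mu(t+h-t_*)}\big(\kappa-X^y(t)\big),\qquad\cC z(t)=e^{\mu(t+h-t_*)}\big(\kappa-P^y(t)\big).
\]
By (\ref{eq: trace}), (\ref{eq: gain}) and the continuity of $z$, both quantities are bounded in modulus for $t\geq1$ by
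\[
C_0\sigma(\|z_0\|_{H^2}+\|y_0\|_\infty)+C_0\gamma\sup_{0\leq s<t}|\eta(s)| .
\]
For $t_*$ large, the first term is at most $\varepsilon$ for all $|\kappa|\leq R$. Dividing by $e^{\mu(t+h-t_*)}\geq1$ gives (\ref{eq: tracking}). The choice $y=0$, $\kappa=R=1$ yields $1\leq\Gamma+\varepsilon$ for every $\varepsilon>0$.
\end{proof}

\subsection{Information held by the controller state}\label{subsec: information}

Let $\cK$ have order at most $N\geq1$, and let $h\geq3N$. Set
\[
\ell=\frac hN\geq3,\qquad T=\frac{\ell-1}{2}\geq1,\qquad W=\Gamma e^{-\mu T}.
\]
In this subsection we suppose that
\begin{equation}\label{eq: small}
W\ell\leq\frac1{200},
\end{equation}
so that $W\leq1/600$. This assumption will be refuted in Subsection~\ref{subsec: main lower}. We fix $t_*$ by Lemma~\ref{lem: tracking} with $R=20\Gamma$ and $\varepsilon=e^{-\mu T}$. Note that $\varepsilon\leq\Gamma\varepsilon=W$.

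After discarding some sampling instants, we may assume that
\begin{equation}\label{eq: instants}
t_0\geq t_*+h,\qquad t_{i+1}\leq t_i+1<t_{i+2}.
\end{equation}
Indeed, it suffices to start late enough and to keep, after $t_i$, the last instant not exceeding $t_i+1$.

For a sampling instant $t$, put
\[
r_j=r_j(t)=t-h+T+j\ell,\qquad0\leq j\leq N-1 .
\]
Then $r_j-2T=r_{j-1}+1$ and $r_{N-1}+1=t-T$. A record $y$ is \emph{admissible at $t$}, with \emph{levels} $\kappa_0=0,\kappa_1,\ldots,\kappa_{N-1}$, if
\[
\bar y=0\text{ on }[0,r_0),\qquad\bar y=\kappa_j\text{ on }[r_j-2T,r_j)\quad(1\leq j\leq N-1),
\]
and if its \emph{amplitude} $A=\max(1,\sup_{[0,t)}|\bar y|)$ is at most $R$. For such a record we define
\[
I_j(y,t)=\kappa_j-X^y(t),\qquad0\leq j\leq N-1 .
\]
By (\ref{eq: quiet}), $Y^y=\bar y$ on $[0,t]$. The next lemma says that the controller must remember the $N$ numbers $I_j$.

\begin{lemma}\label{lem: memory}
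Let $y,y'$ be admissible at $t$, with amplitudes $A,A'$. If $\Xi_t(y)=\Xi_t(y')$, then
\[
|I_j(y,t)-I_j(y',t)|\leq3W(A+A'),\qquad0\leq j\leq N-1 .
\]
\end{lemma}

\begin{proof}
Set both records to zero on $[t,+\infty)$. This changes neither $\Xi_t$ nor $I_j$. We claim that
\begin{equation}\label{eq: echo}
|X^y(r_j+h)-\kappa_j|\leq3WA .
\end{equation}
To prove it, we bound the supremum in (\ref{eq: tracking}) at time $r_j+h\geq t+T$, with $\kappa=\kappa_j$. The times $s<t$ contribute at most $2Ae^{-\mu T}$. The other times are $s=r+h$ with $t-h\leq r<r_j$, and there $Y^y(s)=P^y(r)$. Since $t_*\leq r<t$, we can apply (\ref{eq: tracking}) at time $r$, with $Y^y=\bar y$. As $\bar y-\kappa_j$ vanishes between $r_j-2T$ and $r_j$, this gives
\[
e^{-\mu(r_j-r)}|P^y(r)-\kappa_j|\leq\Gamma\sup_{s<r}e^{-\mu(r_j-s)}|\bar y(s)-\kappa_j|+\varepsilon\leq2A\Gamma e^{-2\mu T}+\varepsilon .
\]
The left-hand side of (\ref{eq: echo}) is thus at most $\max(2AW,2AW^2+W)+W\leq3WA$, as claimed.

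The same bound holds for $y'$. By Definition~\ref{def: order}(ii) and (\ref{eq: increments}), $X^y-X^{y'}$ takes the same value at $t$ and at $r_j+h$. The lemma follows.
\end{proof}

For $\kappa=(\kappa_1,\ldots,\kappa_N)\in\R^N$ with $|\kappa|\leq R$, define the \emph{staircase} $y_{t,\kappa}$ by
\[
\bar y_{t,\kappa}=\begin{cases}
0&\text{on }[0,r_0+1),\\
\kappa_j&\text{on }[r_{j-1}+1,r_j+1),\quad1\leq j\leq N-1,\\
\kappa_N&\text{on }[t-T,t),\\
1&\text{on }[t,+\infty).
\end{cases}
\]
It is admissible at every sampling instant in $[t,t+1]$, with levels $0,\kappa_1,\ldots,\kappa_{N-1}$ and amplitude $A=\max(1,|\kappa|)$. Since its last step has length $T$, estimate (\ref{eq: tracking}) gives
\begin{equation}\label{eq: last step}
|X^{y_{t,\kappa}}(t)-\kappa_N|\leq2AW+\varepsilon\leq3WA .
\end{equation}

\begin{lemma}\label{lem: saturation}
Let $y$ be admissible at $t$, with amplitude at most $2$. Then $\Xi_t(y_{t,\kappa})=\Xi_t(y)$ for some $\kappa$ with $|\kappa|<R$.
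\end{lemma}

\begin{proof}
The map $f(\kappa)=\Xi_t(y_{t,\kappa})$ is continuous from the cube $Q=[-R,R]^N$ to $\R^N$, and $f(0)=\Xi_t(0)$. With $\kappa_0=0$, estimate (\ref{eq: last step}) gives
\begin{equation}\label{eq: staircase}
|I_j(y_{t,\kappa},t)-(\kappa_j-\kappa_N)|\leq3WR,\qquad\kappa\in Q,\quad0\leq j\leq N-1 .
\end{equation}
Let $\kappa\in\partial Q$ and $\alpha\in[0,1]$. Since $\kappa_0=0$ and $|\kappa|=R$, some $j\leq N-1$ satisfies $|\kappa_j-\kappa_N|\geq R/2$.

First, $f(\kappa)\neq f(-\alpha\kappa)$. Otherwise Lemma~\ref{lem: memory} and (\ref{eq: staircase}) would give $(1+\alpha)R/2\leq12WR$, which is false.

Second, $f(\kappa)\neq\Xi_t(\alpha y)$. Indeed, $\alpha y$ is admissible with amplitude at most $2$. Estimate (\ref{eq: tracking}), used with the constant $0$, gives $|I_j(\alpha y,t)|\leq2+2\Gamma+\varepsilon\leq5\Gamma=R/4$. Equality would therefore imply $R/2\leq R/4+9WR$, which is false.

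These two homotopies connect the odd map $\kappa\mapsto f(\kappa)-f(-\kappa)$ to $f-f(0)$, and then to $f-\Xi_t(y)$, without zeros on $\partial Q$. By Borsuk's theorem, a continuous odd map $Q\to\R^N$ with no zero on $\partial Q$ has odd Brouwer degree at $0$ \citep[Thm.~4.1]{deimling1985}. So $f-\Xi_t(y)$ has nonzero degree and vanishes inside $Q$.
\end{proof}

\subsection{Main limitation result}\label{subsec: main lower}

\begin{theorem}\label{thm: lower}
Consider the plant (\ref{eq: PDE}) with $\mu_1>0$ and the measurement (\ref{eq: output}). There is $c>0$, depending only on the plant, such that the following holds for all $h>0$ and $N\geq1$. Every noise gain $\gamma$ of a controller satisfies $\gamma\geq ce^{\mu_1h}$. If the controller has order at most $N$ in the sense of Definition~\ref{def: order}, then
\begin{equation}\label{eq: lower}
\gamma\geq\frac{c}{1+h/N}\exp\Big\{\mu_1h\Big(1+\frac1{2N}\Big)\Big\}.
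\end{equation}
\end{theorem}

\begin{proof}
The first claim is the inequality $\Gamma\geq1$. It implies (\ref{eq: lower}) when $h<3N$, with $c=e^{-3\mu/2}/C_0$. For $h\geq3N$ it suffices to refute (\ref{eq: small}), because $W\ell>1/200$ means that
\[
\gamma>\frac{e^{-\mu/2}}{200C_0}\,\frac Nh\,e^{\mu h(1+1/(2N))}.
\]
So assume (\ref{eq: small}) and use the notation of Subsection~\ref{subsec: information}.

\medskip\noindent\emph{Step 1: a record that calls for a second correction.}
Let $\kappa^0=(1,\ldots,1)$, $y^*=y_{t_0,\kappa^0}$ and $X^*=X^{y^*}$. Then $\bar y^*$ is the unit step at time $b=t_0-h+T+1$, and $t_*\leq b\leq t_0-T$. By (\ref{eq: quiet}) and (\ref{eq: tracking}),
\begin{equation}\label{eq: first}
|X^*(t)-1|\leq2W,\qquad t_0\leq t\leq b+h=t_0+T+1 .
\end{equation}
Next we apply (\ref{eq: tracking}) at time $b+h+2T$, with the constant $2$. The times $s<b+h$ contribute at most $2e^{-2\mu T}$ to the supremum. For $s=r+h$ with $b\leq r<b+2T$, we have $Y^{y^*}(s)-2=P^{y^*}(r)-1$. Since $r<b+h$, (\ref{eq: quiet}) and (\ref{eq: tracking}) give
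\[
e^{-\mu(b+2T-r)}|P^{y^*}(r)-1|\leq\Gamma e^{-2\mu T}+\varepsilon .
\]
Consequently,
\begin{equation}\label{eq: second}
|X^*(t_0+3T+1)-2|\leq\max(2W,W^2+W)+W\leq3W .
\end{equation}
By (\ref{eq: first}) and (\ref{eq: second}), there is a first time $t^\sharp\geq t_0$ with $|X^*(t^\sharp)-1|=1/2$, and $t_0+T+1<t^\sharp<t_0+3T+1$. Let $m$ be the largest index with $t_m\leq t^\sharp-T$. Then $t_m-t_0<2T+1=\ell$, and (\ref{eq: instants}) yields
\begin{equation}\label{eq: m}
m\leq2\ell+1\leq3\ell,\qquad t_m+T\leq t^\sharp<t_m+T+1 .
\end{equation}

\medskip\noindent\emph{Step 2: sliding the staircase.}
We construct staircases $y^i=y_{t_i,\kappa^i}$, $0\leq i\leq m$, such that
\begin{equation}\label{eq: induction}
\cK y^i=\cK y^*\text{ on }[t_i,+\infty),\qquad|\kappa^i|\leq2,\qquad\max_{0\leq j\leq N-1}|d_j^i|\leq12Wi,
\end{equation}
where
\[
d_j^i=I_j(y^i,t_i)-\big(\kappa_j^0-X^*(t_i)\big),\qquad\kappa_0^0=0 .
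\]
These properties hold for $y^0=y^*$. Suppose that they hold for some $i<m$. The record $y^i$ is admissible at $t_{i+1}$, with amplitude at most $2$. Lemma~\ref{lem: saturation} gives a staircase $y^{i+1}=y_{t_{i+1},\kappa^{i+1}}$, of amplitude $A\leq R$, with
\[
\Xi_{t_{i+1}}(y^{i+1})=\Xi_{t_{i+1}}(y^i).
\]
The two records agree on $[t_{i+1},+\infty)$. The first property in (\ref{eq: induction}) thus holds for $i+1$.

By (\ref{eq: increments}), $X^{y^i}-X^*$ has the same value at $t_i$ and $t_{i+1}$. Hence
\[
d_j^{i+1}-d_j^i=I_j(y^{i+1},t_{i+1})-I_j(y^i,t_{i+1}),
\]
and Lemma~\ref{lem: memory} gives
\begin{equation}\label{eq: drift}
|d_j^{i+1}|\leq12Wi+3W(2+A).
\end{equation}
It remains to check that $A\leq2$. From the definitions,
\[
X^{y^{i+1}}(t_{i+1})=X^*(t_{i+1})-d_0^{i+1},\qquad\kappa_j^{i+1}=1+d_j^{i+1}-d_0^{i+1}\quad(1\leq j\leq N-1).
\]
Since $t_{i+1}\leq t^\sharp$, we have $|X^*(t_{i+1})|\leq3/2$. By (\ref{eq: last step}), $|\kappa_N^{i+1}|\leq3/2+|d_0^{i+1}|+3WA$. Using (\ref{eq: drift}), (\ref{eq: m}) and (\ref{eq: small}), we obtain
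\[
A\leq\tfrac32+24W(i+1)+9WA\leq1.86+0.015A .
\]
So $A\leq2$, and (\ref{eq: drift}) completes the induction.

\medskip\noindent\emph{Step 3: contradiction.}
The record $y^m$ vanishes before $t_m-h+T+1$. By (\ref{eq: quiet}) and (\ref{eq: m}), $Y^{y^m}=\bar y^m$ on $[0,t^\sharp]$. This function is bounded by $2$ and equals $1$ from time $t_m\leq t^\sharp-T$ onwards. Estimate (\ref{eq: tracking}) therefore gives $|X^{y^m}(t^\sharp)-1|\leq4W$. On the other hand, (\ref{eq: increments}) and (\ref{eq: induction}) give
\[
|X^*(t^\sharp)-X^{y^m}(t^\sharp)|=|d_0^m|\leq36W\ell .
\]
Thus $1/2=|X^*(t^\sharp)-1|\leq40W\ell\leq1/5$, which is absurd.
\end{proof}

\begin{remark}
The proof puts no structure on $P^y$ beyond (\ref{eq: tracking}). In particular, it covers controllers that use the plant and the delay as an external memory, by sending through the actuator a signal that they read back $h$ time units later.
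\end{remark}

\section{Case of a periodic sampled-data predictor}\label{sec: upper}

We now construct a linear controller whose gain has the exponent found in Theorem~\ref{thm: lower}.

\subsection{Control strategy}

Fix a decay rate $\delta>0$ and an integer $N_0\geq1$ with $\mu_{N_0+1}<-\delta$. For $h\geq1$, set
\[
D=\lceil h\rceil,\qquad L=D+1,\qquad\tau=h/D\in[1/2,1],\qquad t_j=j\tau .
\]
The $\lambda_m$ are distinct, positive, and satisfy $\sum1/\lambda_m<+\infty$. Under these conditions, no function $e^{-\lambda_ms}$ lies in the closed span of the others in $L^2(0,1/4)$ \citep{schwartz1943,fattorini1971}. For each $n\leq N_0$ we can therefore choose $g_n\in L^2(0,1/4)$ such that
\begin{equation}\label{eq: g}
c_m\int_0^{1/4}g_n(s)e^{\mu_ms}\,\mathrm ds=\mathbf 1_{\{m=n\}},\qquad m\geq1 .
\end{equation}
By linear independence of finitely many exponentials, we can also choose smooth functions $\psi_n$, compactly supported in $(0,1/4)$, such that
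\begin{equation}\label{eq: psi}
\beta_m\int_0^{1/4}\psi_n(s)e^{\mu_ms}\,\mathrm ds=\mathbf 1_{\{m=n\}},\qquad1\leq m\leq N_0 .
\end{equation}
None of these functions depends on $h$. The sampler and the hold are
\begin{equation}\label{eq: sampler}
y_j^n=\int_0^{1/4}g_n(s)y(t_j+s)\,\mathrm ds,\qquad u(t)=\sum_{n=1}^{N_0}\psi_n(t_{j+1}-t)\,v_j^n\quad(t_j\leq t<t_{j+1}).
\end{equation}
In each period the reading ends before the action begins, so $v_j^n$ may depend on $y_j^n$.

Each mode $n\leq N_0$ has its own discrete controller, with $N_n\geq0$ scalar registers. To describe it, we drop the superscript $n$ and write $\rho=e^{\mu_n\tau}$. All congruences are modulo $L$. If $N_n=0$, we use the act-and-wait law
\begin{equation}\label{eq: wait}
v_j=-\rho^{D+1}y_j\quad\text{if }j\equiv0,\qquad v_j=0\quad\text{otherwise}.
\end{equation}
If $1\leq N_n\leq L/2$, consider the distinct integers $j_k=\lfloor kL/(2N_n)\rfloor$, $0\leq k\leq2N_n-1$. There is one register $\xi^k$ for each \emph{odd} $k$, and we set
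\begin{subequations}\label{eq: controller}
\begin{align}
v_j&=\begin{cases}
-\rho^{D+1}y_j-\xi_j^{k+1}&\text{if }j\equiv j_k\text{ with $k$ even},\\
-\xi_j^k&\text{if }j\equiv j_k\text{ with $k$ odd},\\
0&\text{otherwise},
\end{cases}\\
\xi_{j+1}^k&=\begin{cases}
\rho v_j&\text{if }j\equiv j_k,\\
\rho(\xi_j^k+v_j)+\rho^{D+2}y_j&\text{if }j+1\equiv j_k,\\
\rho(\xi_j^k+v_j)&\text{otherwise}.
\end{cases}
\end{align}
\end{subequations}
If $N_n>L/2$, we use (\ref{eq: controller}) with only $\lfloor L/2\rfloor$ registers. The vector of all registers of all modes is denoted by $\xi_j$. The controller is linear and periodic, and its order is at most $N_1+\cdots+N_{N_0}$.

\subsection{Sampled model for stability analysis}

The command is smooth and vanishes near each $t_j$. Let $\varphi(x)=x^2/(\cos\theta_2+2\sin\theta_2)$. Then $w=z-\varphi u$ is the classical solution of
\begin{equation}\label{eq: w}
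\dot w=(q_c-\cA)w+\{(p\varphi')'-\tilde q\varphi\}u-\varphi\dot u,\qquad w(0)=z_0 .
\end{equation}
In particular $z(t_j)\in D(\cA)$. Since $u=0$ on $[t_j,t_j+1/4]$, we have
\[
\cC z(t_j+s)=\sum_{m\geq1}c_me^{\mu_ms}z_m(t_j),
\]
with uniform convergence for $s\in[0,1/4]$. Fix $n\leq N_0$, and put $x_j=z_n(t_j)$ and $\eta_j=\int_0^{1/4}g_n(s)\eta(t_j+s)\,\mathrm ds$. Equations (\ref{eq: g}) and (\ref{eq: psi}) give the exact scalar model
\begin{equation}\label{eq: scalar}
x_{j+1}=\rho x_j+v_j\quad(j\geq0),\qquad y_j=x_{j-D}+\eta_j\quad(j\geq D).
\end{equation}
We call $j$ an \emph{even} or \emph{odd update} if $j\equiv j_k$ with $k$ even or odd, respectively. When $N_n=0$, the updates are the multiples of $L$, and they are even.

\begin{lemma}\label{lem: deadbeat}
At every update $j\geq L$,
\begin{equation}\label{eq: deadbeat}
x_{j+1}=\begin{cases}-\rho^{D+1}\eta_j&\text{for an even update},\\-\rho^{D+2}\eta_{j-1}&\text{for an odd update}.\end{cases}
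\end{equation}
If $z_0$, $y_0$ and $\xi_0$ vanish, this holds at every update $j\geq0$.
\end{lemma}

\begin{proof}
For $a\in\{D,D+1\}$, (\ref{eq: scalar}) gives the prediction formula
\begin{equation}\label{eq: prediction}
\rho x_j=\rho^{a+1}x_{j-a}+\sum_{i=j-a}^{j-1}\rho^{j-i}v_i .
\end{equation}
Let $j\equiv j_k$ with $k$ even. Register $k+1$ was last reset at step $j'=j-L+j_{k+1}-j_k$, which is the first update after $j-L$. So $v_i=0$ for $j-D\leq i<j'$. The term $\rho^{D+2}y$ is next added to this register at step $j'+L-1\geq j$, which does not affect $\xi_j^{k+1}$. Hence
\[
\xi_j^{k+1}=\sum_{i=j-D}^{j-1}\rho^{j-i}v_i,
\]
and (\ref{eq: prediction}) with $a=D$ gives the first line of (\ref{eq: deadbeat}). For the law (\ref{eq: wait}) this sum is zero, and the conclusion is the same.

Let $j\equiv j_k$ with $k$ odd. Register $k$ was last reset at step $j-L$, so
\[
\xi_j^k=\rho^{D+2}y_{j-1}+\sum_{i=j-D-1}^{j-1}\rho^{j-i}v_i .
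\]
Now (\ref{eq: prediction}) with $a=D+1$ gives the second line.

If the initial data vanish, extend all sequences by zero to $j<0$. The controller equations and (\ref{eq: scalar}) then hold for all integers $j$, and the same proof applies.
\end{proof}

\begin{remark}
A sampled predictor that stores its last $N$ commands can act $N+1$ times per delay. The law (\ref{eq: controller}) acts $2N$ times with the same memory. It reads the delayed state at both ends of an interval in which no command was applied. The two predictions involve the same past commands, so one register serves both.
\end{remark}

\subsection{Main stability result}

Set $\vartheta(0)=2$ and $\vartheta(k)=1+\frac1{2k}$ for $k\geq1$.

\begin{theorem}\label{thm: upper}
Consider the plant (\ref{eq: PDE}) with $\mu_1>0$ and the measurement (\ref{eq: output}). Let $\delta>0$ and $N_0\geq1$ satisfy $\mu_{N_0+1}<-\delta$. There is $C>0$, depending only on the plant, $\delta$ and $N_0$, with the following property. Given $h\geq1$ and integers $N_1,\ldots,N_{N_0}\geq0$, let
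\[
\omega=\max_{1\leq n\leq N_0}\mu_n\vartheta(N_n).
\]
Then there is $M>0$, which may depend on $h$ and the $N_n$, such that all trajectories of the closed loop with the controller (\ref{eq: sampler})--(\ref{eq: controller}) satisfy
\begin{equation}\label{eq: upper}
\|z(t)\|_{H^1}\leq Me^{-\delta t}\big(\|z_0\|_{H^1}+\|y_0\|_{L^2}+|\xi_0|\big)+Ce^{\omega h}\sup_{0\leq s\leq t}|\eta(s)|,\qquad t\geq0 .
\end{equation}
At $t=t_j$, the same estimate holds for $|\xi_j|$ with $M$ in place of $Ce^{\omega h}$.
\end{theorem}

\begin{proof}
In this proof, $C$ denotes constants that depend only on the plant, $\delta$ and $N_0$. There is $\epsilon>0$ with $\mu_n+\delta\leq-\epsilon\lambda_n$ for all $n>N_0$. Hence $\sqrt{\lambda_n}e^{\mu_nt}\leq Ct^{-1/2}e^{-\delta t}$ for these $n$. Applying the variation of constants formula to the modes $n>N_0$ of (\ref{eq: w}), we obtain
\begin{equation}\label{eq: H1}
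\|z(t)\|_{H^1}\leq C\Big(e^{-\delta t}\|z_0\|_{H^1}+U(t)+\int_0^t\frac{e^{-\delta(t-s)}}{\sqrt{t-s}}U(s)\,\mathrm ds\Big),
\end{equation}
where $U=|u|+|\dot u|+\sum_{n\leq N_0}|z_n|$. By (\ref{eq: modes}), (\ref{eq: sampler}) and $v_j=x_{j+1}-\rho x_j$,
\begin{equation}\label{eq: U}
U(t)\leq C\sum_{n\leq N_0}\big(|z_n(t_j)|+|z_n(t_{j+1})|\big),\qquad t_j\leq t\leq t_{j+1}.
\end{equation}
By linearity, we may treat the initial data and the noise separately.

Suppose first that $\eta=0$. Since $j=L$ is an update, Lemma~\ref{lem: deadbeat} gives $x_j=v_j=0$ for all $j>L$ and every mode $n\leq N_0$. Then $y_j=0$ for $j\geq2L$, and all registers vanish for $j>3L$. The earlier values are linear functions of $\xi_0$, of the $z_n(0)$ with $n\leq N_0$, and of the $y_j^n$ with $j<D$. They are therefore bounded by a multiple of $\|z_0\|_{H^1}+\|y_0\|_{L^2}+|\xi_0|$. With (\ref{eq: H1}) and (\ref{eq: U}), this gives the first term of (\ref{eq: upper}).

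Suppose next that the initial data vanish. By causality, we may set $\eta=0$ after time $t$. Let $G_n$ be the largest gap between consecutive updates of mode $n$. We have $G_n=L$ if $N_n=0$, and $G_n\leq L/(2N_n)+3$ otherwise. Since $\tau D=h$ and $\tau L\leq h+1$,
\[
\tau(D+2+G_n)\leq\vartheta(N_n)h+6 .
\]
Between updates, $x_{j+1}=\rho x_j$. Lemma~\ref{lem: deadbeat} thus gives, for all $j$,
\[
|z_n(t_j)|\leq C\max(1,\rho)^{D+2+G_n}\|\eta\|_\infty\leq Ce^{\omega h}\|\eta\|_\infty .
\]
For the modes with $\mu_n\leq0$, the last inequality uses $\omega>0$. With (\ref{eq: H1}) and (\ref{eq: U}), this gives the second term of (\ref{eq: upper}). Finally, each register is reset every $L$ steps and is fed by the $v_j$ and $y_j$ just estimated. This proves the bound on $\xi_j$.
\end{proof}

\section{Optimal trade-off and example}\label{sec: tradeoff}

Define the integer
\[
\nu=\sum_{n\geq2\,:\,\mu_n>\mu_1/2}\Big\lceil\frac{\mu_n}{2(\mu_1-\mu_n)}\Big\rceil .
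\]
It depends only on the plant, and it vanishes if and only if $\mu_2\leq\mu_1/2$.

\begin{theorem}\label{thm: tradeoff}
Consider the plant (\ref{eq: PDE}) with $\mu_1>0$ and the measurement (\ref{eq: output}), and let $\gamma_N(h)$, $\gamma_\infty(h)$ be as in Definition~\ref{def: gain}.
\begin{itemize}
\item[(a)] There are $c,C>0$, depending only on the plant, such that for all $h\geq1$ and $N>\nu$,
\begin{gather*}
ce^{\mu_1h}\leq\gamma_\infty(h)\leq Ce^{\mu_1h},\\
\frac{c}{1+h/N}\,e^{\mu_1h\left(1+\frac1{2N}\right)}\leq\gamma_N(h)\leq Ce^{\mu_1h\left(1+\frac1{2(N-\nu)}\right)} .
\end{gather*}
\item[(b)] If $N\geq1$ and $2\mu_2\leq\mu_1(1+\frac1{2N})$, then
\[
\lim_{h\to+\infty}\frac{\log\gamma_N(h)}h=\mu_1\Big(1+\frac1{2N}\Big).
\]
\item[(c)] Let $N(h,\Lambda)$ be the least $N\geq1$ such that $\gamma_N(h)\leq\Lambda\gamma_\infty(h)$. With no assumption on $\mu_2$,
\[
N(h,\Lambda)=(1+o(1))\frac{\mu_1h}{2\log\Lambda}\qquad\text{as }\Lambda\to+\infty\text{ and }\frac h{\log\Lambda}\to+\infty .
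\]
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds in (a) and (b) follow from Theorem~\ref{thm: lower}. For the upper bounds, we apply Theorem~\ref{thm: upper} with $\delta=1$, the smallest possible $N_0$, and $\xi_0=0$.

For (a), take $N_n=\lceil\mu_n/(2(\mu_1-\mu_n))\rceil$ for the modes that appear in $\nu$, and $N_n=0$ for the other $n\geq2$. In both cases $\mu_n\vartheta(N_n)\leq\mu_1$. With $N_1=N-\nu$ we get $\omega=\mu_1\vartheta(N-\nu)$. Taking $N\geq\nu+h$ gives the upper bound on $\gamma_\infty(h)$.

For (b), take $N_1=N$ and $N_n=0$ for $n\geq2$. The assumption gives $\omega=\mu_1\vartheta(N)$.

For (c), let $\Lambda>C/c$. Part (a) shows that
\[
N(h,\Lambda)\leq\nu+\Big\lceil\frac{\mu_1h}{2\log(c\Lambda/C)}\Big\rceil .
\]
Conversely, by (\ref{eq: lower}), the ratio $r=h/N(h,\Lambda)$ satisfies $e^{\mu_1r/2}/(1+r)\leq C\Lambda/c$. Hence $\mu_1r\leq(2+o(1))\log\Lambda$ as $\Lambda\to+\infty$.
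\end{proof}

\begin{remark}\label{rem: count}
The sampler and the hold (\ref{eq: sampler}) can be realized with $N_0$ integrators that are reset at each $t_j$. The whole controller is then a continuous-time linear system with jumps, of dimension at most $N+N_0$. Theorem~\ref{thm: lower} applies to such systems as well. Counting all continuous-time states therefore replaces $\nu$ by $\nu+N_0$ in (a) and leaves (c) unchanged. The exact exponent in (b) refers to Definition~\ref{def: order}.
\end{remark}

As an example, take the plant simulated by \citet{lhachemi2021}, for which $p=1$, $\tilde q=-5$, $\theta_1=\pi/5$ and $\theta_2=0$. Its eigenvalues are $\mu_n=5-k_n^2$, where the $k_n$ are the positive roots of $\tan k=-k\tan(\pi/5)$. This gives $\mu_1\approx0.41$ and $\mu_2\approx-19.8$, so (b) applies for every $N$ and for both traces. With one, two and three states, the optimal exponents are $\frac32\mu_1$, $\frac54\mu_1$ and $\frac76\mu_1$. An exponent at most $10\%$ above that of the unconstrained optimum is reached with five states. It cannot be reached by any controller of order four.

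\section{Extension to input and output delays}\label{sec: extension}

Let $h_i,h_o\geq0$ and $h=h_i+h_o>0$. Replace $u(t)$ by $u(t-h_i)$ in (\ref{eq: actuation}), with $u=0$ at negative times, and replace $h$ by $h_o$ in (\ref{eq: output}). The order and the noise gain are defined as before.

\begin{theorem}\label{thm: extension}
Assume $\mu_1>0$. Theorems~\ref{thm: lower}, \ref{thm: upper} and~\ref{thm: tradeoff} hold for the plant with input delay $h_i$ and output delay $h_o$, with $h=h_i+h_o$ and the same constants $c$ and $C$.
\end{theorem}

\begin{proof}
The shifted state $\tilde z(t)=z(t+h_i)$ solves (\ref{eq: PDE})--(\ref{eq: output}) with delay $h$ and the same $u$, $y$ and $\eta$. Its initial state is $\tilde z_0=e^{(q_c-\cA)h_i}z_0$. Its initial measurement $\tilde y_0$ consists of $y_0$ followed by the trace of the free solution on $[0,h_i]$.

Suppose that $z$ satisfies (\ref{eq: gain}). Since $\tilde z(t)$ depends on the noise only through $\eta|_{[0,t]}$, it satisfies the same estimate, with the term $\sigma$ evaluated at $(z_0,y_0)$. The proof of Theorem~\ref{thm: lower} uses only the data (\ref{eq: data}). These arise from $z_0=\kappa e^{\mu_1(h_o-t_*)}\phi_1/c_1$ and $y_0(s)=\kappa e^{\mu_1(s+h_o-t_*)}$, which tend to zero as $t_*\to+\infty$. The lower bound is therefore unchanged.

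For the upper bound, the Cauchy-Schwarz inequality gives
\[
|\cC e^{(q_c-\cA)t}z_0|^2\leq\|\cA^{1/2}z_0\|_{L^2}^2\sum_{n\geq1}\frac{c_n^2}{\lambda_n}e^{2\mu_nt},
\]
and the series is integrable on $(0,h_i)$. Hence $\|\tilde y_0\|_{L^2}$ and $\sup_{0\leq t\leq h_i}\|z(t)\|_{H^1}$ are bounded by a multiple of $\|z_0\|_{H^1}+\|y_0\|_{L^2}$. Applying (\ref{eq: upper}) to $\tilde z$ gives (\ref{eq: upper}) for $z$, with a new constant $M$. Theorem~\ref{thm: tradeoff} follows as before.
\end{proof}

\section{Conclusion}\label{sec: conclusion}

For an unstable 1-D reaction-diffusion PDE with a delayed boundary measurement, we have bounded the linear noise gain of every controller whose memory consists of $N$ continuously updated real numbers. Finite memory multiplies the unavoidable gain $e^{\mu_1h}$ by at least $e^{\mu_1h/(2N)}$, up to a factor of order $1+h/N$. When $\mu_2\leq\mu_1/2$, a linear periodic sampled-data controller attains this exponent, so nonlinear feedback cannot improve it. For a general plant, the same exponent is attained with $\nu$ additional states.

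Two questions are left open. One is the exact exponent at fixed $N$ when $2\mu_2>\mu_1(1+\frac1{2N})$, which depends on whether several modes can share registers. The other is whether the factor $1+h/N$ can be removed from (\ref{eq: lower}).

\begin{thebibliography}{99}

\bibitem[Artstein(1982)]{artstein1982}
Artstein, Z. (1982). Linear systems with delayed controls: A reduction. \emph{IEEE Transactions on Automatic Control}, 27(4), 869--879.

\bibitem[Deimling(1985)]{deimling1985}
Deimling, K. (1985). \emph{Nonlinear functional analysis}. Springer.

\bibitem[DeVore et~al.(1989)]{devore1989}
DeVore, R.~A., Howard, R., \& Micchelli, C. (1989). Optimal nonlinear approximation. \emph{Manuscripta Mathematica}, 63, 469--478.

\bibitem[Engelborghs et~al.(2001)]{engelborghs2001}
Engelborghs, K., Dambrine, M., \& Roose, D. (2001). Limitations of a class of stabilization methods for delay systems. \emph{IEEE Transactions on Automatic Control}, 46(2), 336--339.

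\bibitem[Fattorini \& Russell(1971)]{fattorini1971}
Fattorini, H.~O., \& Russell, D.~L. (1971). Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Archive for Rational Mechanics and Analysis}, 43, 272--292.

\bibitem[Freudenberg \& Looze(1987)]{freudenberg1987}
Freudenberg, J.~S., \& Looze, D.~P. (1987). A sensitivity tradeoff for plants with time delay. \emph{IEEE Transactions on Automatic Control}, 32(2), 99--104.

\bibitem[Insperger(2006)]{insperger2006}
Insperger, T. (2006). Act-and-wait concept for continuous-time control systems with feedback delay. \emph{IEEE Transactions on Control Systems Technology}, 14(5), 974--977.

\bibitem[Insperger et~al.(2010)]{insperger2010}
Insperger, T., Wahi, P., Colombo, A., St\'ep\'an, G., Di~Bernardo, M., \& Hogan, S.~J. (2010). Full characterization of act-and-wait control for first-order unstable lag processes. \emph{Journal of Vibration and Control}, 16(7--8), 1209--1233.

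\bibitem[Kabamba(1987)]{kabamba1987}
Kabamba, P.~T. (1987). Control of linear systems using generalized sampled-data hold functions. \emph{IEEE Transactions on Automatic Control}, 32(9), 772--783.

\bibitem[Katz \& Fridman(2020)]{katz2020}
Katz, R., \& Fridman, E. (2020). Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs. \emph{Automatica}, 122, 109285.

\bibitem[Katz \& Fridman(2021)]{katz2021}
Katz, R., \& Fridman, E. (2021). Sub-predictors and classical predictors for finite-dimensional observer-based control of parabolic PDEs. arXiv:2104.13294.

\bibitem[Krstic(2009)]{krstic2009}
Krstic, M. (2009). Control of an unstable reaction-diffusion PDE with long input delay. \emph{Systems \& Control Letters}, 58, 773--782.

\bibitem[Lhachemi \& Prieur(2021)]{lhachemi2021}
Lhachemi, H., \& Prieur, C. (2021). Boundary output feedback stabilization of reaction-diffusion PDEs with delayed boundary measurement. arXiv preprint, June 2021.

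\bibitem[Lhachemi \& Prieur(2022)]{lhachemi2022}
Lhachemi, H., \& Prieur, C. (2022). Predictor-based output feedback stabilization of an input delayed parabolic PDE with boundary measurement. \emph{Automatica}, 137, 110115.

\bibitem[Logemann(2013)]{logemann2013}
Logemann, H. (2013). Stabilization of well-posed infinite-dimensional systems by dynamic sampled-data feedback. \emph{SIAM Journal on Control and Optimization}, 51(2), 1203--1231.

\bibitem[Logemann et~al.(2005)]{logemann2005}
Logemann, H., Rebarber, R., \& Townley, S. (2005). Generalized sampled-data stabilization of well-posed linear infinite-dimensional systems. \emph{SIAM Journal on Control and Optimization}, 44(4), 1345--1369.

\bibitem[Manitius \& Olbrot(1979)]{manitius1979}
Manitius, A.~Z., \& Olbrot, A.~W. (1979). Finite spectrum assignment problem for systems with delays. \emph{IEEE Transactions on Automatic Control}, 24(4), 541--552.

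\bibitem[Matni et~al.(2024)]{matni2024}
Matni, N., Ames, A.~D., \& Doyle, J.~C. (2024). Towards a theory of control architecture: A quantitative framework for layered multi-rate control. arXiv:2401.15185.

\bibitem[Mirkin(2004)]{mirkin2004}
Mirkin, L. (2004). On the approximation of distributed-delay control laws. \emph{Systems \& Control Letters}, 51(5), 331--342.

\bibitem[Natarajan \& Paunonen(2026)]{natarajan2026}
Natarajan, V., \& Paunonen, L. (2026). Reduced-order control of parabolic systems with unbounded input and output operators. arXiv:2612.43405.

\bibitem[Prieur \& Tr\'elat(2019)]{prieur2019}
Prieur, C., \& Tr\'elat, E. (2019). Feedback stabilization of a 1-D linear reaction-diffusion equation with delay boundary control. \emph{IEEE Transactions on Automatic Control}, 64(4), 1415--1425.

\bibitem[Schwartz(1943)]{schwartz1943}
Schwartz, L. (1943). \emph{\'Etude des sommes d'exponentielles r\'eelles}. Hermann.

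\bibitem[Sontag(1989)]{sontag1989}
Sontag, E.~D. (1989). Smooth stabilization implies coprime factorization. \emph{IEEE Transactions on Automatic Control}, 34(4), 435--443.

\bibitem[Volkinshtein \& Meir(2009)]{volkinshtein2009}
Volkinshtein, D., \& Meir, R. (2009). Delayed feedback control requires an internal forward model. arXiv:0909.2540.

\end{thebibliography}

\appendix

\section{Technical lemma}

The following is a standard instance of local parabolic regularity. We include a proof because the command is only assumed to be locally bounded.

\begin{lemma}\label{lem: trace}
Let $z_0\in D(\cA)$ and $u\in L^\infty_{\rm loc}$. Then $t\mapsto\cC z(t)$ is well defined and continuous on $[0,+\infty)$, and (\ref{eq: trace}) holds with a constant that depends only on the plant.
\end{lemma}

\begin{proof}
Fix $t\geq1$ and let $J=[t-1,t]$. Let $\chi(s,x)$ be smooth on $J\times[0,1]$, zero near $s=t-1$ and near $x=1$, and independent of $x$ near $x=0$. By density, (\ref{eq: modes}) gives the weak form of (\ref{eq: PDE}) for all test functions in $D(\cA)$. We test with $\chi\phi_n$, for which the boundary term containing $u$ vanishes. It follows that $\zeta=\chi z$ is the mild solution of
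\[
\dot\zeta=(q_c-\cA)\zeta+f,\qquad\zeta(t-1)=0,\qquad f=\chi_sz-2p\chi_xz_x-(p\chi_x)_xz .
\]
Mode by mode, the inequalities of Young and Cauchy-Schwarz give
\begin{equation}\label{eq: modal}
\lambda_n\|\zeta_n\|_{L^2(J)}+\lambda_n^{1/2}\|\zeta_n\|_{L^\infty(J)}\leq C\|f_n\|_{L^2(J)} .
\end{equation}
Choose three such cut-offs, as fixed functions of $(s-t,x)$. Let each of the first two equal $1$ near the support of the next, and let the third equal $1$ on $[t-1/4,t]\times[0,1/4]$. In the three steps below, all norms are bounded by $C\sup_J\|z\|_{L^2}$.

For the first cut-off, an integration by parts gives $f\in L^2(J;D(\cA^{1/2})')$. By (\ref{eq: modal}), $\zeta\in L^2(J;H^1)$. For the second cut-off we then have $f\in L^2(J;L^2)$, and (\ref{eq: modal}) gives $\zeta\in C^0(J;H^1)$. For the third we have $f\in C^0(J;L^2)$. Since $\|\cA^{7/8}e^{(q_c-\cA)s}\|\leq Cs^{-7/8}$ on $(0,1]$, we obtain $\zeta\in C^0(J;D(\cA^{7/8}))$.

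The trace $\cC$ is bounded on $D(\cA^{7/8})$, because $\sum c_n^2\lambda_n^{-7/4}<+\infty$. This proves (\ref{eq: trace}) and the continuity of $\cC z$ on $[t-1/4,t]$. If $z_0=0$, we extend $z$ and $u$ by zero to negative times, and the argument applies to every real $t$. Finally, the free solution issued from $z_0\in D(\cA)$ is continuous with values in $D(\cA)$, so its trace is continuous as well.
\end{proof}

\end{document}
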